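\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}
\title{The Price of Bounded Recall in Deviation-Proof Medium Access Control with Public Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish nodes sharing a slotted channel can be kept near the optimal transmission probability by testing the recent channel feedback and punishing when the test fails. We determine how well any protocol can do with a window of $L$ slots. We consider a fixed number $N \geq 3$ of saturated nodes with ternary feedback and long-run average payoffs, and symmetric protocols that depend only on the last $L$ public signals. If no unilateral deviation may gain more than $L^{-\alpha}$, where $\alpha > 1/2$, then the smallest efficiency loss is asymptotic to $\kappa (\min\{\alpha,1\} - 1/2)(\ln L)/L$. Here $\kappa = q_1/\ln(1/q_e)$, and $q_1$ and $q_e$ are the success and collision probabilities of optimal slotted Aloha. The lower bound shows that nodes must keep rewriting an account of past play into the channel, at a cost of at least $\kappa$ packets per nat. A matching protocol writes this account with deliberate collisions. By comparison, for the idle slot ratio test of Phan, Park, and van der Schaar, the best sum of deviation gain and efficiency loss is of order $\sqrt{(\ln L)/L}$ when punishments last at most $\exp(L^{1/4})$ slots. The sliding windows whose analysis they left open do not improve even its leading constant.
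\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ node} in a slotted Aloha network benefits from transmitting more often than its protocol prescribes. Other nodes see only whether each slot was idle, successful, or lost to a collision, so they can detect such behavior only statistically. A protocol that discourages it must look back over many slots. In this paper, we ask how much throughput must be given up when the protocol can look back over only $L$ slots.

The question comes from the work of Phan, Park, and van der Schaar \cite{Phan}, who adapt the review strategies of Radner \cite{Radner} to medium access control (MAC). In their protocol for public signals, nodes count the idle slots in a block of $L$ slots and jam the channel if there are too few. They prove that the gain from deviation and the efficiency loss can both be made arbitrarily small by taking $L$ large. They observe that a node can exploit the end of a block once the test is sure to be passed, propose sliding windows as a remedy, and leave that proposal unanalyzed. They also point to a trade-off between performance and memory, but give no lower bound. Recent work develops other statistical tests for sustaining cooperation in general repeated games \cite{Capitaine}.

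Strategies that depend on a window of recent signals are said to have bounded recall. In \cite{Park}, such protocols are designed for cooperative nodes. In \cite{Cole}, it is shown that bounded recall can restrict symmetric equilibrium payoffs however long the recall is. In the other direction, \cite{HO}, \cite{MO}, and \cite{Barlo} prove folk theorems with bounded recall, and \cite{Renault} proves convergence of public equilibrium payoffs in a minority game as the recall grows. The idea of encoding the state of a strategy in recent play is familiar from this literature. Tight rates of convergence are known in terms of the discount factor \cite{HT}, and the cost of communicating through payoff-relevant actions has been characterized for a team \cite{Gossner}. To our knowledge, these works do not give the rate at which efficiency is approached as the recall grows.

We find this rate, with its leading constant, in the public signal model of \cite{Phan} with $N \geq 3$ nodes. All results concern symmetric protocols that use only the public signals. They are as follows.
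\begin{itemize}
\item We prove that a protocol with recall $L$, deviation gain $G$, and efficiency loss $C$ satisfies
\begin{equation*}
G + C \geq c L^{-1/2} \exp(-LC/\kappa),
\end{equation*}
where $c>0$ is an absolute constant and $\kappa$ is explicit. This holds even if nodes share a periodic clock.
\item For fixed $N$, we construct protocols without a clock that match the resulting bound on $C$ to first order whenever the allowed gain is $L^{-\alpha}$ with $\alpha > 1/2$. In particular, a loss of $(\kappa/2+o(1))(\ln L)/L$ is compatible with a gain smaller than every power of $1/L$.
\item We analyze the sliding windows proposed in \cite{Phan}. For punishments of at most $\exp(L^{1/4})$ slots, they cannot improve the leading term of $G+C$ over fixed blocks. That term is of order $\sqrt{(\ln L)/L}$.
\end{itemize}
Thus, to achieve $G + C \leq \eta$, these review strategies need a window of order $\eta^{-2}\ln(1/\eta)$, whereas a recall of order $\eta^{-1}\ln(1/\eta)$ is necessary and sufficient.

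Section II describes the model. Section III proves the lower bound, and Section IV presents the matching protocols. Section V treats sliding windows, and Section VI concludes.

\section{Repeated Game Framework with Bounded Recall}

\subsection{Stage Game}

There are $N \geq 3$ nodes. In each slot, every node chooses to transmit ($T$) or to wait ($W$). A node earns 1 if it is the only transmitter, and 0 otherwise. All nodes then observe a signal in $Z = \{0,1,e\}$, indicating an idle slot, a success, or a collision.

Let $Q_p$ be the distribution of the signal when nodes transmit independently with probability $p$. The system payoff $v(p) \triangleq Q_p(1) = Np(1-p)^{N-1}$ is maximized at $p_c = 1/N$. We write $(q_0,q_1,q_e)$ for $Q_{p_c}$ and $q_c$ for the payoff of one node at $p_c$, so that
\begin{equation*}
q_1 = (1-1/N)^{N-1}, \quad q_c = q_1/N, \quad q_0 = q_1 - q_c.
\end{equation*}
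Note that $1/3 < q_1 < 1/2$. Define
\begin{equation*}
\gamma \triangleq \ln (1/q_e), \qquad \kappa \triangleq q_1/\gamma.
\end{equation*}
The value of $\kappa$ is about $0.329$ for $N=3$, $0.306$ for $N=5$, and $0.276$ in the limit of large $N$. We use $\chi$ for indicator functions and $\KL$ for relative entropy. Information is measured in nats.

\subsection{Repeated Game}

As in \cite{Phan}, a \emph{protocol} $\sigma$ maps the history of signals to a transmission probability, and every node uses the same map. If one node uses a strategy $\sigma'$ while the others follow $\sigma$, its payoff $U(\sigma';\sigma)$ is the limit inferior, as $J \to \infty$, of its expected average payoff over the first $J$ slots. A deviating node may use any strategy, with unlimited memory.

\begin{definition}
A protocol has \emph{recall $L$} if its transmission probability in slot $t$ is a fixed function of the signals $(z^{t-L},\ldots,z^{t-1})$, where a fixed word supplies the signals before slot 1. It has \emph{clocked recall $L$} if the function may also depend on $t \bmod P$, for some positive integer $P$.
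\end{definition}

Recall differs from the number of automaton states, since an automaton can retain information indefinitely. Also, protocols that depend on a node's own past actions can break the symmetry among nodes \cite{Park}. They lie outside the public signal model of \cite{Phan} and are not considered here.

\subsection{Deviation Gain and Efficiency Loss}

\begin{definition}
The \emph{deviation gain} and the \emph{efficiency loss} of a protocol $\sigma$ are
\begin{align*}
G(\sigma) &\triangleq \sup\nolimits_{\sigma'} U(\sigma';\sigma) - U(\sigma;\sigma), \\
C(\sigma) &\triangleq q_1 - N U(\sigma;\sigma).
\end{align*}
We write $C^*(L,\epsilon)$ for the infimum of $C(\sigma)$ over protocols with recall $L$ and $G(\sigma) \leq \epsilon$.
\end{definition}

Both quantities are nonnegative. In the terminology of \cite{Phan}, $\sigma$ is an $\epsilon$-Nash equilibrium if $G(\sigma) \leq \epsilon$, and it is $\delta$-Pareto optimal if $C(\sigma) \leq \delta$. Asymptotic notation refers to $L \to \infty$ with $N$ fixed. Table~\ref{tab} summarizes our results in terms of $G+C$.

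\begin{table*}
\caption{Main Results for Fixed $N \geq 3$, up to Factors $1+o(1)$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|l|}
\hline
Section & Class of protocols & Infimum of $G+C$ \\
\hline\hline
III, IV (Corollary 1) & Recall $L$, with or without a periodic clock & $(\kappa/2)(\ln L)/L$ \\
\hline
V (Theorem 3) & Idle slot ratio test on fixed blocks, $M \leq \exp(L^{1/4})$ & $\sqrt{q_0(1-q_0)(\ln L)/L}$ \\
\hline
V (Theorem 3) & Idle slot ratio test on sliding windows, $M \leq \exp(L^{1/4})$ & at least $\sqrt{q_0(1-q_0)(\ln L)/L}$ \\
\hline
\end{tabular}
\end{table*}

\section{A Lower Bound for Protocols with Bounded Recall}

\subsection{Motivation}

A node is willing to wait only if waiting improves its future prospects. When $G$ and $C$ are small, these prospects behave almost like a martingale that keeps moving. In steady state, such a process must be spread over a range of order at least $1/(G+C)$, and its position within that range changes little in $L$ slots. The present window of signals must therefore carry information about the previous window. However, signals generated with probability $p_c$ are independent of the past. Information can be passed on only by departing from $p_c$, which costs throughput.

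\subsection{Two Lemmas}

The first lemma gives the cost of information. In the language of \cite{Verdu}, it states that the channel from $p$ to the signal has capacity $1/\kappa$ per unit of lost throughput, attained by jamming.

\begin{lemma} \label{lem:cost}
For $N \geq 3$ and all $p \in [0,1]$,
\begin{equation*}
\KL(Q_p \| Q_{p_c}) \leq (q_1 - v(p))/\kappa,
\end{equation*}
with equality at $p = 1$.
\end{lemma}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The second lemma shows that a stationary process that keeps moving but has little drift rarely changes sign. Its proof is a discrete form of the usual local time argument for martingales.

\begin{lemma} \label{lem:sign}
Let $(w_t)$ be a stationary finite Markov chain, and let $\Delta_t$ be a fixed real function of $w_t$. Suppose that, for some $\ell \geq 0$ and $\mu \in (0,1]$,
\begin{enumerate}
\item[(i)] $E\bigl| E[\Delta_1 - \Delta_0 \mid w_0] \bigr| \leq \ell$, and
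\item[(ii)] $\Pr\{|\Delta_1 - \Delta_0| \geq \mu \mid w_0\} \geq \mu$ outside an event of probability at most $\ell$.
\end{enumerate}
Then $\Pr\{\Delta_0 \Delta_L \leq 0\} \leq 6\mu^{-3} \ell \sqrt{L}$ for all $L \geq 1$.
\end{lemma}

\begin{IEEEproof}
Let $\psi$ be a convex function whose derivative $\psi'(x)$ is $x$ clipped to $[-\sqrt{L}-1,\sqrt{L}+1]$. The variable
\begin{equation*}
\psi(\Delta_1) - \psi(\Delta_0) - \psi'(\Delta_0)(\Delta_1 - \Delta_0)
\end{equation*}
is nonnegative. It is at least $\mu^2/2$ when $|\Delta_0| \leq \sqrt{L}$ and $|\Delta_1 - \Delta_0| \geq \mu$. By stationarity and (i), its mean is at most $2\ell\sqrt{L}$. Hence (ii) gives
\begin{equation} \label{eq:anti}
\Pr\{|\Delta_0| \leq \sqrt{L}\} \leq \ell + 4\mu^{-3}\ell\sqrt{L} \leq 5\mu^{-3}\ell\sqrt{L}.
\end{equation}
Next, $|\Delta_L| - \mathrm{sgn}(\Delta_0)\Delta_L$ is nonnegative, and it exceeds $\sqrt{L}$ when $\Delta_0\Delta_L \leq 0$ and $|\Delta_L| > \sqrt{L}$. Since $E|\Delta_L| = E|\Delta_0|$, its mean is
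\begin{equation*}
-E[\mathrm{sgn}(\Delta_0)(\Delta_L - \Delta_0)] \leq L\ell,
\end{equation*}
by (i) and the Markov property. That event therefore has probability at most $\ell\sqrt{L}$. Adding the bound \eqref{eq:anti}, applied to $\Delta_L$, proves the lemma.
\end{IEEEproof}

\subsection{The Trade-Off Between Recall, Robustness, and Efficiency}

\begin{theorem} \label{thm:lower}
There is an absolute constant $c > 0$ such that, for all $N \geq 3$ and $L \geq 1$, every protocol $\sigma$ with clocked recall $L$ satisfies
\begin{equation} \label{eq:lower}
G(\sigma) + C(\sigma) \geq \frac{c}{\sqrt{L}} \exp\left( -\frac{L\, C(\sigma)}{\kappa} \right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let the state $s$ consist of the last $L$ signals and the clock, and let $p(s)$ be the prescribed probability. When all nodes comply, the state is a finite Markov chain. Fix a recurrent class $K$, and run the chain in its stationary distribution on $K$. Put $u_K = E[v(p(s))]/N$ and $\delta_K = q_1 - Nu_K \geq 0$.

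{\it Step 1 (A process with little drift).} Consider a node that, in each state $s \in K$, may choose any action having positive probability under $p(s)$. It faces a finite Markov decision problem on $K$. This problem is communicating because compliance induces an irreducible chain on $K$. For such a problem \cite[Chs.~8, 9]{Puterman}, there are a number $g_K$ and a function $h$ on $K$ such that a stationary policy earns $g_K$ from every state and
\begin{equation*}
d(s,a) \triangleq g_K + h(s) - r(s,a) - E[h(s^+) \mid s,a] \geq 0
\end{equation*}
for every allowed action $a$. Here $s^+$ is the next state, $r(s,T) = (1-p(s))^{N-1}$, and $r(s,W) = 0$.

Let $\bar d(s)$ be the mean of $d(s,a)$ under $p(s)$. By stationarity,
\begin{equation*}
E[\bar d(s)] = g_K - u_K \triangleq \epsilon_K \geq 0.
\end{equation*}
Under compliance, the drift of $h$ at $s$ is
\begin{equation*}
b(s) = g_K - v(p(s))/N - \bar d(s) \geq -\delta_K/N - \bar d(s).
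\end{equation*}
Since $b(s)$ has mean zero,
\begin{equation} \label{eq:drift}
E|b(s)| \leq 2(\epsilon_K + \delta_K).
\end{equation}

{\it Step 2 (The process keeps moving).} Let $\mathcal{P} = [\frac{1}{2N},\frac{3}{2N}]$. There is an absolute constant $\mu \in (0,1)$ such that
\begin{align*}
(1-p)^{N-1} \geq 4\mu, \quad \min\nolimits_z Q_p(z) \geq \mu \quad &\text{for } p \in \mathcal{P}, \\
q_1 - v(p) \geq \mu \quad &\text{for } p \notin \mathcal{P}.
\end{align*}
For each $N$, this follows from compactness and the strict unimodality of $v$. The choice can be made uniform in $N$ because the probabilities converge to their Poisson limits uniformly for $Np \in [1/2,3/2]$.

Call $s$ \emph{good} if $p(s) \in \mathcal{P}$ and $d(s,W) \leq 2\mu$. Since $1-p \geq 1/2$ on $\mathcal{P}$, Markov's inequality shows that $s$ fails to be good with probability at most $(\epsilon_K + \delta_K)/\mu$. In a good state,
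\begin{multline*}
E[h(s^+) \mid s,W] - E[h(s^+) \mid s,T] \\
= r(s,T) + d(s,T) - d(s,W) \geq 2\mu.
\end{multline*}
Thus the values of $h$ at two of the three successors of $s$ differ by at least $2\mu$. Consequently, for good $s$,
\begin{equation} \label{eq:move}
\Pr\{|h(s^+) - x| \geq \mu \mid s\} \geq \mu \quad \text{for every real } x.
\end{equation}

Take two stationary copies $(s_t)$ and $(s'_t)$ of the chain that have the same initial clock value $\phi$ and are independent given $\phi$. The pair is a stationary Markov chain. Put $\Delta_t = h(s_t) - h(s'_t)$. By \eqref{eq:drift} and \eqref{eq:move}, Lemma~\ref{lem:sign} applies with $\ell = 4(\epsilon_K+\delta_K)/\mu$, and so
\begin{equation*}
\Pr\{\Delta_0\Delta_L \leq 0\} \leq \theta \triangleq 24\mu^{-4}(\epsilon_K + \delta_K)\sqrt{L}.
\end{equation*}
In particular $\theta > 0$, because $\Pr\{\Delta_0 = 0\} > 0$.

{\it Step 3 (Information shared by consecutive windows).} Let $\zeta_0$ and $\zeta_L$ be uniform on $[0,1]$, independent of each other and of both chains. For $t \in \{0,L\}$, define the randomized rank of $h(s_t)$ by
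\begin{equation*}
R_t = \Pr\{\Delta_t > 0 \mid s_t\} + \zeta_t \Pr\{\Delta_t = 0 \mid s_t\}.
\end{equation*}
Given $\phi$, each $R_t$ is uniform on $[0,1]$. The conditional probabilities above do not change if we condition on both $s_0$ and $s_L$. Hence
\begin{equation*}
|R_L - R_0| \leq \Pr\{\Delta_0\Delta_L \leq 0 \mid s_0,s_L\},
\end{equation*}
and $E|R_L - R_0| \leq \theta$. A real variable with mean absolute value at most $\theta$ has differential entropy at most $1 + \ln(2\theta) \leq \ln(6\theta)$. This also bounds the differential entropy of $R_L$ given $(R_0,\phi)$, whereas that of $R_L$ given $\phi$ is zero. By data processing,
\begin{equation*}
I(s_0;s_L \mid \phi) \geq I(R_0;R_L \mid \phi) \geq -\ln(6\theta).
\end{equation*}

We now use bounded recall. Given $\phi$, the state $s_L$ is a function of the $L$ signals generated after $s_0$. Their mutual information with $s_0$, given $\phi$, is at most the mean relative entropy of their law given $s_0$ with respect to any fixed law. Taking that law to be $Q_{p_c}^{\otimes L}$, and using the chain rule and Lemma~\ref{lem:cost}, we obtain
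\begin{equation*}
I(s_0;s_L \mid \phi) \leq \sum_{t=0}^{L-1} E\bigl[\KL(Q_{p(s_t)} \| Q_{p_c})\bigr] \leq \frac{L\delta_K}{\kappa}.
\end{equation*}
With $c = \mu^4/144$, the last two displays give
\begin{equation} \label{eq:class}
\epsilon_K + \delta_K \geq c L^{-1/2}\exp(-L\delta_K/\kappa).
\end{equation}

{\it Step 4 (Averaging over classes).} Let $\pi_K$ be the probability that compliant play enters $K$. Then $C(\sigma) = \sum_K \pi_K\delta_K$. A node can comply until a recurrent class $K$ is entered and then earn $g_K$, so $G(\sigma) \geq \sum_K \pi_K\epsilon_K$. Averaging \eqref{eq:class} and applying Jensen's inequality yields \eqref{eq:lower}.
\end{IEEEproof}

Theorem~\ref{thm:lower} identifies $L^{-1/2}$ as a threshold. A protocol with $C = O(1/L)$ must allow a gain of at least this order. To bring $G+C$ below $cL^{-1/2}$ by a factor $x$, a protocol must lose at least $\kappa \ln x$ packets in every $L$ slots.

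{\it Remark: Exact equilibria.} If $G(\sigma) = 0$, then $d$ vanishes on every class $K$ with $\pi_K > 0$. In a state that maximizes $h$, some allowed action earns zero, which forces $g_K \leq 0$. An exact equilibrium with clocked recall $L$ thus has zero throughput, which is why we allow a positive gain. This is a form of the inefficiency argument of \cite{RMM}.

\section{Protocols Based on a Debt Stored in the Channel}

\subsection{Description of the Protocols}

The protocols keep an unbiased estimate of what a deviating node has earned beyond an allowance $g \in [q_c/2,1]$ per slot. We call this estimate the \emph{debt}, and nodes punish when it is too large. Just before the debt would be forgotten, they round it to a multiple of $\sqrt{L}$ and write it into the channel. The construction combines three classical devices: a jointly controlled lottery \cite{Aumann}, pulse position coding \cite{Verdu}, and framing by flags and bit stuffing \cite{Bertsekas}.

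A slot is \emph{normal}, \emph{jammed}, or \emph{silent} if the prescribed probability is $p_c$, 1, or 0, respectively. The following facts hold whatever a single node does.
\begin{itemize}
\item[(F1)] A jammed slot is a collision, since $N \geq 3$. A silent slot is not a collision.
\item[(F2)] A normal slot has signal 1 with probability $q_1$, whether the node transmits or waits, because
\begin{equation*}
(N-1)p_c(1-p_c)^{N-2} = (1-p_c)^{N-1}.
\end{equation*}
\item[(F3)] Let $y^t$ equal $q_1 - \chi\{z^t = 0\}$ in a normal slot, 0 in a jammed slot, and $\chi\{z^t = 1\}$ in a silent slot. Given the past and the node's action, the mean of $y^t$ is the node's expected payoff in slot $t$.
\end{itemize}

Throughout this section, $L$ is sufficiently large in terms of $N$. The parameters are
\begin{align*}
L_0 &= \lceil L - L(\ln L)^{-1/3} \rceil, & L_1 &= \lfloor L - L^{2/3} \rfloor, \\
m &= \lceil \gamma^{-1}\ln (L (\ln L)^{-2/3}) \rceil, & H &= L(\ln L)^5, \\
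k_j &= \lceil \gamma^{-1}\ln (j \ln L) \rceil, & \beta &= \sqrt{L}\,(2/3)^{\sqrt{L}}.
\end{align*}
A \emph{flag} is a sequence of $m+1$ consecutive collisions. The protocol $\sigma^g$ divides time into frames. Frame $n$ inherits a debt $A_n \geq 0$, with $A_1 = 0$, and has four phases.

\subsubsection{Lottery}
One silent slot is followed by $\lceil\sqrt{L}\rceil$ normal slots. By (F2), the indicators of signal 1 in these normal slots are independent Bernoulli variables with mean $q_1$, independent of the earlier history. Each pattern of indicators has probability at most $(2/3)^{\sqrt{L}}$. Order the patterns lexicographically, and take the shortest initial segment whose probability is at least the fractional part of $A_n/\sqrt{L}$. Round $A_n$ up to a multiple of $\sqrt{L}$ if the observed pattern is in this segment, and down otherwise. Call the result $D_n$.

Put $\rho_n = D_n - A_n$, and let $E_n$ denote expectation given the history before frame $n$. Under any unilateral deviation,
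\begin{equation} \label{eq:round}
|\rho_n| \leq \sqrt{L}, \qquad 0 \leq E_n[\rho_n] \leq \beta.
\end{equation}

\subsubsection{Writing}
Let $j_n = 1 + D_n/\sqrt{L}$. This phase consists of blocks $j = 1,\ldots,j_n$, where block $j$ has $k_j + 1$ slots. For $j < j_n$, the first $k_j$ slots are normal. The last slot is silent if those $k_j$ slots were all collisions, and normal otherwise. Block $j_n$ is entirely jammed. By (F1), block $j_n$ is the first block that consists only of collisions.

\subsubsection{Main Phase}
This phase continues until the frame has $L_0$ slots. Its slots are normal if $D_n \leq H$. Otherwise they are jammed, and we call the frame a \emph{punishment frame}.

\subsubsection{Closing}
Slots are normal until the frame has $L_1$ slots, and jammed after that. The frame ends as soon as its last $m+1$ signals form a flag.

One rule overrides the first three phases. In positions $2,\ldots,L_0$ of a frame, a slot that follows $m$ consecutive collisions is a silent \emph{guard slot}. Guard slots count toward the length of the frame. The interrupted phase resumes after them and ignores their signals.

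At the end of the frame, the debt becomes
\begin{equation} \label{eq:update}
A_{n+1} = \max\{0, D_n + X_n\}, \quad X_n \triangleq \sum_{t \in \text{frame } n} (y^t - g),
\end{equation}
where the sum includes the guard slots.

\subsection{Analytical Results}

\begin{lemma} \label{lem:recall}
Suppose that at most one node deviates. Then every frame has between $L_0$ and $L$ slots, and $A_n \leq H + L$ for all $n$. From the third frame on, the type of each slot is a fixed function of the preceding $L$ signals.
\end{lemma}

\begin{IEEEproof}
Suppose that $A_n \leq H+L$. Then $j_n = O(\sqrt{L}(\ln L)^5)$, so the first two phases take $O(\sqrt{L}(\ln L)^6)$ slots, including guard slots. By (F1), the frame ends within $L_1 + m + 1 \leq L$ slots. If $D_n \leq H$, then $A_{n+1} \leq H+L$ because $y^t \leq 1$. In a punishment frame, the number of slots that are not jammed is at most
\begin{equation*}
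O(\sqrt{L}(\ln L)^6) + L/m + (L - L_0) = o(L).
\end{equation*}
In that case $X_n \leq o(L) - gL_0 \leq -\sqrt{L}$, so $A_{n+1} \leq A_n$. The first claim follows by induction.

The opening silent slot and the guard rule ensure that flags end exactly at the ends of frames. Since $L_1 + 2m + 2 \leq L$, the last $L$ signals contain the flag that precedes the current frame. From that flag onward, the signals identify the guard slots and then the boundaries of the blocks.

If a complete block of collisions has appeared in the current frame, its index reveals $D_n$. The types of all slots of the frame so far, and of the next slot, are then determined.

If no such block has appeared, the frame is only $o(L^{2/3})$ slots old. The last $L$ signals then contain all of frame $n-1$ and the flag before it. The same decoding gives $D_{n-1}$ and the types of the slots of frame $n-1$, and hence $A_n$ by \eqref{eq:update}. Together with the signals of the current frame, $A_n$ determines the type of the next slot.
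\end{IEEEproof}

We can therefore regard $\sigma^g$ as a protocol with recall $L$. As its initial word, take the last $L$ signals of any possible history of two complete frames, and renumber the frames from there. The function may be defined arbitrarily on words that no unilateral deviation produces. The estimates below use only $0 \leq A_1 \leq H+L$.

For a sequence of random variables $x_n$, write
\begin{equation*}
\avg{x_n} \triangleq \limsup_{k \to \infty} \frac{1}{k}\sum_{n=1}^k E[x_n].
\end{equation*}
Let $F_n = A_{n+1} - D_n - X_n \geq 0$ be the credit discarded by the maximum in \eqref{eq:update}.

\begin{lemma} \label{lem:payoff}
For every strategy $\sigma'$ of one node,
\begin{equation*}
g - \beta - \avg{F_n} \leq U(\sigma';\sigma^g) \leq g,
\end{equation*}
where $\avg{F_n}$ is computed under the resulting play.
\end{lemma}

\begin{IEEEproof}
Let $\nu \leq J$ be the number of frames begun by slot $J$. Then
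\begin{equation*}
\sum_{n \leq \nu} X_n = A_{\nu+1} - A_1 - \sum_{n \leq \nu}\rho_n - \sum_{n \leq \nu}F_n.
\end{equation*}
The left side differs from $\sum_{t \leq J}(y^t - g)$ by at most $2L$, and the debts are bounded. The event $\{n \leq \nu\}$ is determined before frame $n$, so \eqref{eq:round} gives $0 \leq E[\sum_{n \leq \nu}\rho_n] \leq \beta J$. Take expectations, use (F3), divide by $J$, and let $J \to \infty$.
\end{IEEEproof}

Lemma~\ref{lem:payoff} shows that no deviation earns more than the allowance. We next bound the cost of storing the debt. Let $S_n$ be the number of slots of frame $n$ that are not normal.

\begin{lemma} \label{lem:overhead}
There is a constant $c_1$, depending only on $N$, such that if all nodes comply and $A_n \leq H - \sqrt{L}$, then
\begin{equation*}
E_n[S_n] \leq \gamma^{-1}\ln(2 + A_n/\sqrt{L}) + c_1(\ln L)^{2/3}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
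The frame is not a punishment frame. Since $j_n \leq 2 + A_n/\sqrt{L}$, the opening slot and block $j_n$ contribute at most $\gamma^{-1}\ln(2 + A_n/\sqrt{L}) + O(\ln\ln L)$. The expected number of silent slots that end earlier blocks is at most
\begin{equation*}
\sum_{j \leq L} q_e^{k_j} \leq \sum_{j \leq L}\frac{1}{j \ln L} \leq 2.
\end{equation*}

Distinct guard slots follow disjoint runs of $m$ collisions. At most $2 + (k_{j_n}+1)/m = O(1)$ of these runs meet block $j_n$. The others consist of normal slots, and their expected number is at most $Lq_e^m \leq (\ln L)^{2/3}$.

The closing phase has at most $m+1$ jammed slots, and it has none if a flag is completed within its first $L_1 - L_0$ slots. In a sequence of normal slots, the mean waiting time for $m+1$ consecutive collisions is at most $q_e^{-m-1}/(1-q_e) = O(L(\ln L)^{-2/3})$. Since $L_1 - L_0 \sim L(\ln L)^{-1/3}$, Markov's inequality shows that jamming is needed with probability $O((\ln L)^{-1/3})$. This contributes $O((\ln L)^{2/3})$.
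\end{IEEEproof}

To state the performance of the protocols, define
\begin{equation*}
\Lambda(L,\epsilon) \triangleq \ln\frac{1}{\sqrt{L}\,\max\{\epsilon,1/L\}}.
\end{equation*}

\begin{theorem} \label{thm:upper}
Fix $N \geq 3$. For all sufficiently large $L$ and all $\epsilon$ with $\exp(-(\ln L)^2) \leq \epsilon \leq L^{-1/2}$, there is an allowance $g$ such that $G(\sigma^g) \leq \epsilon$ and
\begin{equation*}
C(\sigma^g) \leq \frac{\kappa}{L}\Bigl(\Lambda(L,\epsilon) + O\bigl((\ln L)^{2/3}\bigr)\Bigr),
\end{equation*}
uniformly in $\epsilon$.
\end{theorem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Combining the two theorems gives the price of bounded recall.

\begin{corollary} \label{cor}
Fix $N \geq 3$. Uniformly over the range of $\epsilon$ in Theorem~\ref{thm:upper},
\begin{equation*}
C^*(L,\epsilon) = \frac{\kappa}{L}\Bigl(\Lambda(L,\epsilon) + O\bigl((\ln L)^{2/3}\bigr)\Bigr).
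\end{equation*}
In particular, for every fixed $\alpha > 1/2$,
\begin{equation*}
\lim_{L \to \infty}\frac{L\,C^*(L,L^{-\alpha})}{\ln L} = \kappa\Bigl(\min\{\alpha,1\} - \frac12\Bigr).
\end{equation*}
The infimum of $G + C$ over protocols with recall $L$ is $(\kappa/2 + o(1))(\ln L)/L$. All three statements remain true for clocked recall $L$.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bounds, with $\epsilon = 1/L$ for the third statement. Let $\sigma$ have clocked recall $L$ and $G \leq \epsilon$. Since $\Lambda \leq (\ln L)/2$, we may assume that $C \leq \kappa(\ln L)/L$. Then $G + C \leq (1+\kappa\ln L)\max\{\epsilon,1/L\}$, and \eqref{eq:lower} gives $LC/\kappa \geq \Lambda - O(\ln\ln L)$. Similarly, if $G + C \leq \kappa(\ln L)/L$, then \eqref{eq:lower} gives $LC/\kappa \geq (\ln L)/2 - O(\ln\ln L)$.
\end{IEEEproof}

Corollary~\ref{cor} shows that the cost of robustness saturates. The leading term of the loss grows as $\epsilon$ falls from $L^{-1/2}$ to $1/L$. Reducing $\epsilon$ further, down to $\exp(-(\ln L)^2)$, does not change that term.

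\section{Review Strategies with Sliding Windows}

\subsection{Description of the Protocols}

The idle slot ratio test of \cite{Phan} has a margin $B \in (0,q_0)$. It fails on a window of $L$ slots if at most $L(q_0 - B)$ of them are idle. Nodes use normal slots, called \emph{review slots}, until a test fails. They then jam for $M$ slots and start afresh. With \emph{fixed blocks}, the test is applied after $L, 2L, \ldots$ review slots. With \emph{sliding windows}, as proposed in \cite[Sec.~VI-B]{Phan}, it is applied to the last $L$ signals after $L, L+1, \ldots$ review slots.

\subsection{Analytical Results}

\begin{theorem} \label{thm:slide}
Fix $N \geq 3$, and put
\begin{equation*}
\omega_L \triangleq \sqrt{q_0(1-q_0)(\ln L)/L}.
\end{equation*}
With either fixed blocks or sliding windows, $G + C \geq (1-o(1))\omega_L$, uniformly over $B \in (0,q_0)$ and $1 \leq M \leq \exp(L^{1/4})$. With fixed blocks, $M = NL$, and a suitable margin, $G + C = (1+o(1))\omega_L$.
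\end{theorem}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Sliding windows remove the opportunity at the end of a block, but a deviating node does not need it. The node can use the feedback to hold the idle slot ratio just above the threshold in every window. It then collects almost the whole margin, which must be wide enough to cover the fluctuations of compliant play.

\section{Conclusion}

For at least three nodes with ternary feedback, we have found the leading term of the smallest efficiency loss of a symmetric protocol with recall $L$ and deviation gain at most $L^{-\alpha}$, for every $\alpha > 1/2$. This loss is the cost of keeping an account of past play in the channel. Paying it reduces the required window almost quadratically relative to the idle slot ratio test.

The construction is asymptotic, and its lower order terms decay slowly, so we make no claim about its performance for short windows. It also uses error-free feedback and $N \geq 3$, without which stored information could be erased. The corresponding rates for two nodes and for noisy feedback remain open.

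\appendices

\section{Proof of Lemma~\ref{lem:cost}}

Put $n = N-1 \geq 2$ and $f(p) = \KL(Q_p\|Q_{p_c})$. We must show that $f(p) \leq \gamma(1 - v(p)/q_1)$. Equality at $p=1$ is immediate.

We use two estimates. First, $q_0 + q_1 = 2(1-\frac{1}{2N})(1-\frac1N)^{N-1}$, so
\begin{equation*}
\ln\frac{q_0+q_1}{2} = -1 + \sum_{k \geq 1}\Bigl(\frac{1}{k+1} - \frac{1}{2^k}\Bigr)\frac{1}{kN^k} \geq -1.
\end{equation*}
Hence $q_e < 0.265$ and $\gamma > 5/4$. Second, counting only collisions of two or three nodes,
\begin{equation} \label{eq:ratio}
\frac{q_e}{q_1} \geq \frac12 + \frac{n-1}{6n} \geq \frac{7}{12}.
\end{equation}

{\it Case 1: $p \leq p_c$.} Put $s = 1 - Np \in [0,1]$, $a_2 = (n+1)/(2n)$, and $a_3 = (n^2-1)/(3n^2)$. By data processing, $f(p)$ is at most the relative entropy between the two distributions of action profiles. Thus
\begin{align*}
f(p) &\leq (1-s)\ln(1-s) + (n+s)\ln(1+s/n) \\
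&\leq \Bigl(-s + \frac{s^2}{2} + \frac{s^3}{2}\Bigr) + \Bigl(s + \frac{s^2}{2n}\Bigr) = a_2s^2 + \frac{s^3}{2}.
\end{align*}
The coefficients $\binom{n}{k}n^{-k}$ are nonincreasing in $k$. Hence the polynomial $1 - (1-s)(1+s/n)^n$, which equals $1 - v(p)/q_1$, has nonnegative coefficients. Those of $s^2$ and $s^3$ are $a_2$ and $a_3$. Moreover,
\begin{equation*}
a_2 + 5a_3 - 2 = (n^2+3n-10)/(6n^2) \geq 0.
\end{equation*}
Using $s^3 \leq s^2$, we conclude that
\begin{equation*}
f(p) \leq \tfrac54(a_2s^2 + a_3s^3) \leq \gamma(1 - v(p)/q_1).
\end{equation*}

{\it Case 2: $p_c \leq p < 1$.} Write $Q_p = (x,v,y)$, $a = Np \geq 1$, and $t = p/(1-p)$. Since $f(p_c) = 0$, it suffices to show that $\Psi = (\gamma - f)/v$ is nondecreasing on $[p_c,1)$. Let primes denote derivatives with respect to $\ln t$. Direct differentiation gives
\begin{align*}
(x,v,y)' &= (1-a)(x,v,y) + (-x,\,0,\,a-1+x), \\
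f' &= (1-a)f - x\ln\frac{x}{q_0} + (a-1+x)\ln\frac{y}{q_e},
\end{align*}
and therefore
\begin{equation} \label{eq:psi}
v\Psi' = (a-1)\ln\frac1y - x\Bigl(\ln\frac{q_0}{x} + \ln\frac{y}{q_e}\Bigr).
\end{equation}
We bound the three logarithms. First,
\begin{equation*}
\ln\frac{q_0}{x} = N\ln\frac{1-p_c}{1-p} \leq (a-1)(1+t).
\end{equation*}
Second, $dy/dp = Nnp(1-p)^{N-2}$, and
\begin{equation*}
\frac{y}{p(1-p)^{N-2}} = \sum_{k=2}^N \binom{N}{k}p^{k-1}(1-p)^{2-k}
\end{equation*}
is increasing in $p$. Thus $\ln y$ is concave in $p$. Its slope at $p_c$ is $Nq_1/q_e$, so \eqref{eq:ratio} gives $\ln(y/q_e) \leq \frac{12}{7}(a-1)$.

Third, put $\tau = nt \geq 1$. We have $1-y = x(1+t+\tau)$ and $x = (1+t)^{-N} \geq \exp(-\tau)/(1+t)$. Also, $(1+t+\tau)^2 \geq 4\tau(1+t)$. Since $\ln(1/y) \geq (1-y) + (1-y)^2/2$,
\begin{equation*}
\frac1x\ln\frac1y \geq 1 + t + \tau + 2\tau\exp(-\tau) > 1 + t + \frac{12}{7}.
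\end{equation*}
The last step holds because $\tau + 2\tau\exp(-\tau)$ is increasing and exceeds $1.73$ at $\tau = 1$. Substituting the three bounds into \eqref{eq:psi} gives $\Psi' \geq 0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:payoff}, $G(\sigma^g) \leq g - U(\sigma^g;\sigma^g)$, so we need only study compliant play. Let $\tau_n$ be the length of frame $n$, and let $Y_n$ be the sum of $y^t - q_c$ over its normal slots. This is a sum of at most $L$ martingale differences bounded by 1. Thus $E_n[Y_n] = 0$, $E_n[Y_n^2] \leq L$, and $|Y_n| \leq L$. Under compliance $y^t = 0$ in all other slots, and so
\begin{equation} \label{eq:X}
X_n = Y_n + (q_c - g)\tau_n - q_cS_n.
\end{equation}
Put $\lambda = 1/(L(\ln L)^2)$, so that $\lambda H = (\ln L)^3$. We use $\exp(x) \leq 1 + x + x^2$ for $|x| \leq 1$. We also use the following consequence of telescoping: if $V_n$ is bounded and $E_n[V_{n+1}] \leq V_n - x_n + b$ for a constant $b$, then $\avg{x_n} \leq b$.

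{\it Case 1: $\epsilon \geq (\ln L)^2/L$.} Take $g = q_c + \epsilon/2$, so that the debt drifts toward zero. Put $\xi_n = \rho_n + Y_n - \epsilon L/3$. Since $\tau_n \geq 2L/3$, \eqref{eq:X} gives $A_{n+1} \leq \max\{0, A_n + \xi_n\}$. By \eqref{eq:round} and $\epsilon L \leq \sqrt{L}$,
\begin{equation*}
E_n[\xi_n] \leq -\epsilon L/4 \leq -1, \quad E_n[\xi_n^2] \leq 9L, \quad |\xi_n| \leq 2L.
\end{equation*}
It follows that
\begin{align*}
E_n[A_{n+1}^2] &\leq A_n^2 - \epsilon LA_n/2 + 9L, \\
E_n[\exp(\lambda A_{n+1})] &\leq (1-\lambda/2)\exp(\lambda A_n) + 1.
\end{align*}
Hence $\avg{A_n} \leq 18/\epsilon$ and $\avg{\exp(\lambda A_n)} \leq 2/\lambda$. The second bound implies $\avg{\chi\{A_n > H - \sqrt{L}\}} \leq 1/L$. Since $S_n \leq L$, Lemma~\ref{lem:overhead} and Jensen's inequality give
\begin{align*}
\avg{S_n} &\leq \gamma^{-1}\ln\Bigl(2 + \frac{18}{\epsilon\sqrt{L}}\Bigr) + c_1(\ln L)^{2/3} + 1 \\
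&= \Lambda/\gamma + O((\ln L)^{2/3}).
\end{align*}
Each slot that is not normal loses $q_1$, and the first $J$ slots lie within the first $\lceil J/L_0 \rceil$ frames. Thus $C(\sigma^g) \leq q_1\avg{S_n}/L_0$. Since $L/L_0 = 1 + O((\ln L)^{-1/3})$ and $0 \leq \Lambda \leq (\ln L)/2$, this is the required bound. Finally,
\begin{equation*}
G(\sigma^g) \leq \epsilon/2 + C(\sigma^g)/N \leq \epsilon,
\end{equation*}
because $C(\sigma^g) = O((\ln L)/L)$.

{\it Case 2: $\epsilon < (\ln L)^2/L$.} Here $\Lambda = (\ln L)/2 - O(\ln\ln L)$. Put
\begin{align*}
\bar S &= \gamma^{-1}\ln(2 + H/\sqrt{L}) + c_1(\ln L)^{2/3} \\
&= \Lambda/\gamma + O((\ln L)^{2/3}).
\end{align*}
Take $g = q_c - (q_c\bar S + 1)/L_0$, so that the debt drifts away from zero. Put $\xi_n = \rho_n + X_n$. Then $A_{n+1} = \max\{0, A_n + \xi_n\}$ and $|\xi_n| \leq 3L$.

Suppose that $A_n \leq H - \sqrt{L}$. By \eqref{eq:round}, \eqref{eq:X}, and Lemma~\ref{lem:overhead}, $E_n[\xi_n] \geq 1$. Using $S_n^2 \leq LS_n$, we also have $E_n[\xi_n^2] = O(L\ln L)$. Thus $E_n[\exp(-\lambda\xi_n)] \leq 1 - \lambda/2$. If instead $A_n > H - \sqrt{L}$, then $A_{n+1} \geq H - 4L$. In both cases,
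\begin{multline*}
E_n[\exp(-\lambda A_{n+1})] \\
\leq (1-\lambda/2)\exp(-\lambda A_n) + \exp(-\lambda(H-4L)).
\end{multline*}
Hence $\avg{\exp(-\lambda A_n)} \leq (2/\lambda)\exp(-\lambda(H-4L))$. Since $F_n \leq 3L\chi\{A_n \leq 3L\}$, we obtain
\begin{equation*}
\beta + \avg{F_n} \leq \beta + \frac{6L}{\lambda}\exp(-\lambda(H-7L)) \leq \exp(-(\ln L)^2).
\end{equation*}
By Lemma~\ref{lem:payoff}, $U(\sigma^g;\sigma^g) \geq g - \exp(-(\ln L)^2)$. Therefore $G(\sigma^g) \leq \epsilon$, and
\begin{equation*}
C(\sigma^g) \leq \frac{q_1\bar S + N}{L_0} + N\exp(-(\ln L)^2),
\end{equation*}
which is again the required bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:slide}}

Let $P_f(B)$ be the probability that a binomial variable with parameters $L$ and $q_0$ is at most $L(q_0 - B)$. It is nonincreasing in $B$. The moderate deviation theorem \cite[Sec.~3.7]{Dembo} gives, for every fixed $x > 0$,
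\begin{equation} \label{eq:md}
P_f(x\omega_L) = L^{-x^2/2 + o(1)}.
\end{equation}

{\it The margin must be wide.} For the lower bound, consider any sequence of protocols of either kind with $G + C \leq \omega_L$. A node that always transmits earns $q_1L/(L+M)$. This is at most $q_c + G \leq q_1/3 + o(1)$, so $M \geq L$ for large $L$.

Under compliance, the tests on disjoint blocks are independent. The mean number of review slots before a punishment is therefore at most $L/P_f(B)$. By the renewal reward theorem,
\begin{equation*}
C \geq \frac{q_1M}{M + L/P_f(B)} \geq \frac{q_1P_f(B)}{2}.
\end{equation*}
Thus $P_f(B) \leq L^{-1/2+o(1)}$, and \eqref{eq:md} gives $B \geq (1-o(1))\omega_L$.

{\it A deviating node collects the margin.} Put $b = q_0 - B + L^{-2/3}$, which lies in $(0,q_0)$ for large $L$. Number the review slots consecutively over the whole play. Let $V_t$ be $bt$ minus the number of idle slots among the first $t$ review slots. In review slot $t+1$, the deviating node waits if $V_t > 0$ and transmits otherwise. Then $V_t > -1$ for all $t$.

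The increments of $V_t$ are bounded by 1. When $V_t > 0$, their conditional mean is $b - q_1 \leq -q_c$. With $a = q_c/2$, this gives
\begin{equation*}
E[\exp(aV_{t+1})] \leq (1-a^2)E[\exp(aV_t)] + 2,
\end{equation*}
and so $E[\exp(aV_t)] \leq 2/a^2$ for all $t$. The number of idle slots among the $L$ review slots ending at $t$ is
\begin{equation*}
bL - V_t + V_{t-L} > L(q_0 - B) + L^{1/3} - 1 - V_t.
\end{equation*}
A test can therefore fail after review slot $t$ only if $V_t > L^{1/3} - 1$. This has probability at most
\begin{equation*}
\eta_L \triangleq (2/a^2)\exp(-a(L^{1/3}-1)).
\end{equation*}

By (F3), the node's expected payoff in the first $J$ review slots is $(q_1 - b)J + E[V_J] \geq (q_1-b)J - 1$. In expectation, punishments push at most $JM\eta_L$ of these slots beyond slot $J$. Its long-run payoff is thus at least
\begin{equation*}
q_1 - b - M\eta_L = q_c + B - L^{-2/3} - M\eta_L.
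\end{equation*}
Compliance earns at most $q_c$, and $M\eta_L = o(1/L)$ because $M \leq \exp(L^{1/4})$. Hence $G \geq (1-o(1))\omega_L$, which proves the lower bound.

{\it Fixed blocks attain the bound.} It is shown in \cite[App.~B]{Phan} that, with fixed blocks, the best deviation earns at most
\begin{equation*}
\frac{q_c + P^*q_0 + (1-P^*)B}{1 + P^*M/L}
\end{equation*}
for some $P^* \in [0,1]$. For $M = NL$, this is at most $q_c + B$, because $q_0 = (N-1)q_c$. Also,
\begin{equation*}
C = \frac{q_1NP_f(B)}{1 + NP_f(B)}, \qquad G \leq B + C/N.
\end{equation*}
For $B = x\omega_L$ with fixed $x > 1$, \eqref{eq:md} gives $C = o(\omega_L)$, and so $G + C \leq (x + o(1))\omega_L$. Letting $x$ decrease to 1 sufficiently slowly completes the proof. \hfill$\blacksquare$

\end{document}
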